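# Limits of the Conic Approach to Appointment Scheduling When Rooms Are Linked

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mak, Rong, and Zhang showed that min–max appointment scheduling for one resource is a tractable conic program when only marginal moments of the job durations are known. In this paper, we ask how much of that result survives when there are many rooms, each with a fixed job sequence, and a job may have to wait for a job in another room. There are $n$ jobs, the number of rooms is part of the input, and the overtime rate is any fixed positive number. We prove that approximating the optimal cost within any constant factor is NP-hard, in both the mean-variance and the mean-support model. Under a weak form of the randomized exponential time hypothesis, the factor grows to $\Omega(\log n/\log\log n)$. For the mean-variance model, this is tight up to the $\log\log n$ term: we give a second-order cone program that is exact without links and has worst-case ratio $\Theta(\log n)$ with them. In that model, finding a schedule within any constant factor of optimal is also NP-hard.

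*Keywords:* appointment scheduling; distributionally robust optimization; hardness of approximation

## 1. Introduction

Operating rooms rarely run in isolation. A surgeon finishes a case in one room and moves to another, or a patient must leave an imaging suite before surgery can begin. A delay in one room then spreads to others, and the planner must set all starting times together, often with little data on the durations.

For a single room, Mak et al. (2015) showed that limited information is computationally convenient. If only the means and variances of the durations are given, minimizing the worst-case expected waiting and overtime cost is a second-order cone program (SOCP). If only means and supports are given, it is a linear program. They suggested carrying their method to other dual polyhedra and to systems with several resources.

We study the extension in which room assignments and sequences are already fixed, so that the only new feature is precedence between rooms. There is reason to expect tractability. The problem remains convex, and classical project network bounds give the worst-case expected delay of any *one* job in polynomial time. The objective, however, requires a single distribution to delay *many* jobs. We show that this requirement costs a nearly logarithmic factor, and that in the mean-variance model it costs at most a logarithmic factor.

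### 1.1. The Model

There are $n$ jobs in $m\le n$ rooms, and each room processes its jobs in a given order. We form a network with a node for every job and an *end node* for every room. An arc joins each job to the next node of its room. Further arcs, called *links*, join jobs in different rooms. The network is acyclic.

A schedule $\mathbf a$ gives every node a planned time in $[0,T]$. These times are nondecreasing within each room and equal $T$ at the end nodes. Let $\mathcal S$ be the set of schedules. Given durations $\mathbf p$, the waiting times and the total cost are

$$W_v=\max\Big\{0,\ \max_{\text{arcs }(u,v)}(W_u+p_u-a_v+a_u)\Big\},\qquad f(\mathbf a,\mathbf p)=\sum_v c_vW_v. \tag{1}$$

Here $c_v=1$ for jobs. At an end node, $W_v$ is the overtime of the room and $c_v=\gamma$. The rate $\gamma>0$ is a fixed rational number, and asymptotic notation may hide dependence on it. For a set $\mathcal F$ of joint distributions, define

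$$Z(\mathbf a)=\sup_{F\in\mathcal F}E_F[f(\mathbf a,\mathbf p)],\qquad Z^*=\min_{\mathbf a\in\mathcal S}Z(\mathbf a).$$

We consider three choices of $\mathcal F$.

- The *mean-variance model* prescribes the mean $\mu_v$ and variance $\sigma_v^2$ of each duration, with support $\mathbb R$.
- The *mean-support model* prescribes the mean of each duration and an interval containing it.
- The *known-marginals model* prescribes a finitely supported distribution for each duration.

With one room, the first two have the same optimal values as the models of Mak et al. (2015). We allow deterministic jobs; Remark 1 removes them.

Write $X_v=p_v-\mu_v$, and call $z_{uv}=a_v-a_u-\mu_u$ the *slack* of arc $(u,v)$. Let $\mathcal P_t$ be the set of paths ending at node $t$, including the trivial path. A path $P$ *uses* all its nodes except the last, and $v\in P$ means that $P$ uses $v$. Let $X(P)=\sum_{v\in P}X_v$, and let $z(P)$ be the total slack of the arcs of $P$. Unrolling (1) gives

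$$W_t=\max_{P\in\mathcal P_t}\,[X(P)-z(P)]. \tag{2}$$

Thus $f$ is convex and nondecreasing in $\mathbf p$. By convexity, adding independent mean-zero noise cannot lower the expected cost. Hence, in the mean-variance model, any distribution with the prescribed means and with variances *at most* $\sigma_v^2$ gives a lower bound on $Z(\mathbf a)$.

### 1.2. Related Literature

The closest work is Mak et al. (2015). Other distributionally robust single-resource models use a covariance matrix (Kong et al. 2013), partial correlations (Padmanabhan et al. 2021), or independence (van Eekelen et al. 2025). For project networks, Meilijson and Nádas (1979) and Bertsimas et al. (2004) bound the expectation of one longest path from marginal information. Natarajan et al. (2009) extend marginal moment bounds to nonbinary integer programs, given a suitable convex hull.

On the negative side, Chen et al. (2022) prove that computing the worst-case expected value of a general linear program with given marginals is NP-hard. Their result concerns exact evaluation over general polytopes. We are not aware of an earlier inapproximability result for appointment scheduling with marginal information, or of an approximation guarantee for the mean-variance model with links.

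Our reduction borrows the recursive random groups of Halperin and Krauthgamer (2003) and Halperin et al. (2007) for the group Steiner tree problem. We choose the depth as Grandoni et al. (2019) do, but do not need the Projection Games Conjecture that their lower bound assumes. These papers bound the cost of a covering subtree. An adversary limited by variances pays a quadratic price instead, so we prove an energy inequality, modeled on the bound of Lyons (1992) for percolation on trees. The use of color symmetry comes from Feige et al. (2002). Our upper bound uses greedy dual fitting in the manner of Jain et al. (2003).

### 1.3. Our Results and Discussion

The superconstant lower bounds rely on the following consequence of the randomized exponential time hypothesis.

**Assumption 1.** *For some $\kappa>0$, no bounded-error randomized algorithm decides 3SAT formulas of length $s$ in time $2^{O(s^\kappa)}$.*

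First, in all three models, estimating $Z^*$ within any constant factor is NP-hard. Under Assumption 1, the factor is $\Omega(\log n/\log\log n)$ (Theorem 1). This limits every formulation, conic or otherwise, that can be built and solved in polynomial time.

Second, the difficulty is not confined to computing the cost. In the mean-variance model, finding a schedule within any constant factor of optimal is NP-hard. Under Assumption 1, the factor is $\Omega((\log n/\log\log n)^{1/4})$ (Theorem 2).

Third, we give an SOCP that approximates the mean-variance model within $O(\log n)$ (Theorem 3). An unconditional family of examples shows that its ratio can be $\Omega(\log n)$ (Theorem 4).

In the hard instances, all jobs have the same mean and every job belongs to at most one link. The instances have many rooms, and we make no hardness claim for a fixed number of rooms.

We present the lower bounds in §2 and the SOCP in §3, and conclude in §4. All proofs are in the appendix.

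## 2. Lower Bounds

Let $G$ be a 5-regular graph with $b$ edges. Call $G$ *$\varepsilon$-far* if every 3-coloring leaves at least $\varepsilon b$ edges monochromatic. For some constant $\varepsilon>0$, distinguishing 3-colorable graphs from $\varepsilon$-far graphs is NP-hard (Lemma 5). We amplify this constant gap to a gap proportional to an integer parameter $H\ge1$.

### 2.1. Random Groups and an Energy Inequality

An *item* is a pair $(e,\phi)$, where $e$ is an edge and $\phi$ gives its endpoints two different colors out of three. There are $6b$ items.

A *test* $(x,e,e',k)$ consists of a vertex $x$, an ordered pair of distinct edges at $x$, and a color $k$. It *contains* six items: the two items $(e,\phi)$ with $\phi(x)=k$ and the four items $(e',\phi)$ with $\phi(x)\ne k$. There are $24b$ tests, and each item lies in 24 of them. A uniformly random test therefore contains a given item with probability $1/b$.

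For $\boldsymbol\rho\in[0,1]^{6b}$ and scalar $y$, define

$$R(\boldsymbol\rho)=E_{\text{test}}\Big[1-\prod_{i\in\text{test}}(1-\rho_i)\Big],\qquad \psi(y)=y+\frac{y^2}{144}.$$

**Lemma 1.** *If $G$ is $\varepsilon$-far and $\eta=\varepsilon/144$, then*
$$\psi(R(\boldsymbol\rho))\le\frac1b\sum_i\big(\psi(\rho_i)-\eta\rho_i^2\big).$$

A *word* $v$ is a sequence of items of length $|v|\le H$. It is *full* if $|v|=H$. Let $\nu\le2(6b)^H$ be the number of nonempty words.

A random *group* $g$ is a set of words grown from the empty word. For each word $v$ in the group that is not full, draw an independent uniform test, and add the six words $vi$ with $i$ in that test. Every group has $6^j$ words of length $j$.

Given numbers $X_v$ on the nonempty words, let $L_v$ be their sum over the nonempty prefixes of $v$, including $v$. Define

$$L_g=\max_{v\in g,\ v\text{ full}}L_v,\qquad \mathcal E(\mathbf X)=\sum_v b^{-|v|}X_v^2.$$

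**Lemma 2.** *If $G$ is $\varepsilon$-far, then for every fixed $\mathbf X\ge0$ and $\tau>0$, a random group satisfies*
$$\Pr(L_g>\tau)\le\frac{576}{\varepsilon}\cdot\frac{\mathcal E(\mathbf X)}{\tau^2}.$$

The important feature of Lemma 2 is that its constant does not depend on $H$.

Call a list of $N$ groups *representative* if, for every set of full words, the fraction of listed groups meeting the set is at most twice the probability that a random group meets it. Repetitions are allowed.

**Lemma 3.** *A list of $N=(6b)^{3H}$ independent groups is representative with probability at least 0.99. The list of all $(24b)^{(6^H-1)/5}$ outcomes of the growth process is also representative. If $G$ is $\varepsilon$-far, every representative list satisfies*

$$\frac1N\sum_g(L_g-\tau)^+\le C_\varepsilon\frac{\mathcal E(\mathbf X)}{\tau}\quad\text{for all }\mathbf X\ge0,\ \tau>0, \tag{3}$$

*where $C_\varepsilon=1152/\varepsilon$.*

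Both lists have $N\ge\nu$, which we assume from now on. For colorable graphs, one sparse random set of words meets all groups at once.

**Proposition 1.** *If $G$ is 3-colorable, there are jointly distributed $B_v\in\{0,1\}$ with $E[B_v]=6^{-|v|}$ and the following property. In every realization, every group contains a full word all of whose nonempty prefixes $v$ have $B_v=1$.*

### 2.2. Hardness of the Optimal Cost

We now turn a list of groups into rooms. Every room has $D$ jobs, in *slots* $1,\dots,D$, and its end node is in slot $D+1$. All jobs have mean $\mu=H$, and every link goes from one slot to the next.

There is one *primary room* for each nonempty word and one for each listed group. *Stage one* consists of the following steps, each occupying the next two unused slots.

1. Take one step for each nonempty word $v$, in order of length. The job of room $v$ in the second slot of this step is the *uncertain job* $v$. If $|v|\ge2$, it receives a link from the first slot of the step in the room of the prefix of length $|v|-1$.
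2. Take one step for each listed group $g$ and each full word $v\in g$. In it, add a link from room $v$ to room $g$.

Stage one occupies $D_1=2(\nu+6^HN)$ slots. All jobs other than the uncertain jobs, including those added below, are deterministic.

Define the *offset* of a node $t$ in slot $\ell$ by $o_t=a_t-(\ell-1)\mu$. The construction has three properties.

- **(P1)** A path from $s$ to $t$ has slack $o_t-o_s$. In slot 1, every schedule has $o_s\ge0$.
- **(P2)** The uncertain jobs on a path ending in room $v$ are prefixes of $v$. Those on a path ending in room $g$ are prefixes of a single full word of $g$.
- **(P3)** For each full word of $g$, some path from slot 1 to slot $D_1$ of room $g$ uses all $H$ of its nonempty prefixes.

**Instance A.** Each group starts with a *family* consisting of its primary room. Stage two has $q$ steps of two slots each. In each step, every room of every family sends a link to a new room, which joins that family. Each family ends with $M=2^q$ rooms, and $D=D_1+2q$. Choose the least $q$ with $M\ge\nu(\nu+N)(D+\gamma)$, and set $T=D\mu+H/2$.

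In the known-marginals model, $X_v$ is a Bernoulli variable with parameter $6^{-|v|}$, minus its mean. In the mean-variance model, $\sigma_v^2=6^{-|v|}(1-6^{-|v|})$. In the mean-support model, $X_v\in[-6^{-|v|},1-6^{-|v|}]$.

**Proposition 2.** *For Instance A, the following holds in each of the three models.*

(i) *If $G$ is 3-colorable, then $Z^*\ge\gamma MNH/4$.*

(ii) *If $G$ is $\varepsilon$-far and the list is representative, then $Z^*\le\big(2(3+\gamma)C_\varepsilon+1\big)MN$.*

To *estimate $Z^*$ within $\beta$* means to output a number in $[Z^*,\beta Z^*]$. We can now state the main lower bound.

**Theorem 1.** *Fix $\gamma>0$ and any of the three models, and let the number of rooms be part of the input. The following holds even if all means are equal and each job belongs to at most one link.*

(i) *Estimating $Z^*$ within any constant factor is NP-hard.*

(ii) *Under Assumption 1, there is a $\delta>0$ such that no randomized polynomial-time algorithm estimates $Z^*$ within $\delta\log n/\log\log n$ for all large $n$.*

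### 2.3. Hardness of Finding a Schedule

Theorem 1 leaves open whether a good schedule could be found without knowing its cost. To exclude this, we make the right amount of buffer time depend on whether $G$ is colorable.

**Instance B.** Use only the primary rooms. Stage two now has $M=(\nu(\nu+N)D_1)^2$ slots and no links. Set $D=D_1+M$ and $T=D\mu$. Use the mean-variance model with $\sigma_v^2=6^{-|v|}/M$.

A schedule *pads* a group room if some stage-two job in that room has offset above $H^{3/4}$.

**Proposition 3.** *For Instance B, there is a constant $C'$, depending only on $\gamma$ and $\varepsilon$, such that the following holds.*

(i) *Always $Z^*\le C'NH$. If $G$ is $\varepsilon$-far and the list is representative, then $Z^*\le C'N\sqrt H$.*

(ii) *If $\mathbf a$ pads at least half of the group rooms, then $Z(\mathbf a)\ge\gamma NH^{3/4}/2$.*

(iii) *If $\mathbf a$ pads fewer than half and $G$ is 3-colorable, then $Z(\mathbf a)\ge NH^{5/4}/18$.*

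**Theorem 2.** *Consider the mean-variance model in the setting of Theorem 1, and the task of finding a schedule with $Z(\mathbf a)\le\beta Z^*$.*

(i) *The task is NP-hard for every constant $\beta\ge1$.*

(ii) *Under Assumption 1, there is a $\delta>0$ such that no randomized polynomial-time algorithm achieves $\beta=\delta(\log n/\log\log n)^{1/4}$ for all large $n$.*

**Remark 1.** Mak et al. (2015) assume nondegenerate durations, and both theorems survive this restriction. The cost is $(n+\gamma m)$-Lipschitz in each duration. Give each deterministic job the marginal information of a symmetric perturbation $\pm1/(n(n+\gamma m))$. This changes every $Z(\mathbf a)$ by at most 1, which does not affect the gaps.

## 3. A Conic Approximation for the Mean-Variance Model

In this section, we show that Theorem 1 is nearly the strongest possible for the mean-variance model.

For each node $t$, describe a random path in $\mathcal P_t$ by its arc probabilities $x^t_{uv}$. By flow decomposition, these vectors are exactly the nonnegative flows with the following properties: at $t$, the outflow is zero and the inflow is at most one; at every other node, the inflow is at most the outflow. Let $\mathcal X$ be the product of these polytopes over $t$.

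The outflow $x_v^t$ of a job $v$ is the probability that the path uses $v$. Define

$$\bar y_v(\mathbf x)=\sum_tc_tx_v^t,\qquad Q_v(\mathbf x)=\sum_{t,t'}c_tc_{t'}\min\{x_v^t,x_v^{t'}\},\qquad z(\mathbf x)=\sum_tc_t\sum_{(u,v)}z_{uv}x^t_{uv},$$

$$V(\mathbf a)=\max_{\mathbf x\in\mathcal X}\Big\{\sum_v\sigma_v\sqrt{Q_v(\mathbf x)-\bar y_v(\mathbf x)^2}-z(\mathbf x)\Big\},\qquad V^*=\min_{\mathbf a\in\mathcal S}V(\mathbf a). \tag{4}$$

Formulation (4) is a network counterpart of the Lagrangian dual in Lemma 2 of Mak et al. (2015). It treats the paths as if they could overlap maximally at all jobs simultaneously.

**Proposition 4.** *For every schedule, $Z(\mathbf a)\le V(\mathbf a)$. Equality holds if no node has two predecessors, and in particular if there are no links. The value $V^*$ is the optimal value of an SOCP with $O(n^3)$ variables and constraints.*

Since $V$ is convex and can be evaluated efficiently, it can be minimized over $\mathcal S$ to any prescribed accuracy in polynomial time.

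To bound the error, define a *path system* $\mathbf P$ as a choice of one path $P_t\in\mathcal P_t$ for each node $t$. Its loads are $Y_v=\sum_{t:\,v\in P_t}c_t$, and its slack is $z(\mathbf P)=\sum_tc_tz(P_t)$. For job weights $\mathbf w\ge0$, let

$$\Phi(\mathbf w)=\max_{\mathbf P}\Big\{\sum_vw_vY_v^2-z(\mathbf P)\Big\}\ge0,\qquad K=1+\Big\lfloor\log_2\frac{n+\gamma m}{\min\{1,\gamma\}}\Big\rfloor.$$

**Lemma 4.** *If all slacks are nonnegative, then for all $\mathbf w\ge0$ and $\mathbf x\in\mathcal X$,*
$$\sum_vw_vQ_v(\mathbf x)\le8K\big(z(\mathbf x)+\Phi(\mathbf w)\big).$$

**Theorem 3.** *In the mean-variance model, every schedule satisfies $Z(\mathbf a)\le V(\mathbf a)\le16K\,Z(\mathbf a)$. Hence $V^*$ estimates $Z^*$ within $16K=O(\log n)$, and a minimizer of $V$ has worst-case cost at most $16KZ^*$.*

The logarithm cannot be removed by a better analysis.

**Theorem 4.** *For every fixed $\gamma>0$, there are arbitrarily large mean-variance instances with $V^*/Z^*=\Omega(\log n)$.*

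## 4. Conclusion

Unless P = NP, the exact tractability found by Mak et al. (2015) does not extend to arbitrarily many linked rooms, even with all sequences fixed. Their conic approach nevertheless remains close to the best available. Under Assumption 1, no polynomial-time method improves the worst-case ratio of (4) for the optimal mean-variance cost by more than a factor $O(\log\log n)$.

Three questions remain open. The first is whether this last factor can be removed. The second is the correct ratio for finding a schedule, which we place only between $(\log n/\log\log n)^{1/4}$ and $\log n$. The third concerns the mean-support model, for which we prove no upper bound.

## Appendix. Proofs of Analytical Results

### Additional Lemmas

We use two published results.

**Lemma 5** (Feige et al. 2002). *There are a constant $\varepsilon>0$ and a polynomial-time reduction from 3SAT to 5-regular graphs that maps satisfiable formulas to 3-colorable graphs and unsatisfiable formulas to $\varepsilon$-far graphs.*

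**Lemma 6** (Motzkin and Straus 1965). *If a graph has independence number $\alpha$, then all nonnegative vertex weights satisfy*
$$\Big(\sum_i\rho_i\Big)^2\le\alpha\Big(\sum_i\rho_i^2+2\sum_{\text{edges }\{i,j\}}\rho_i\rho_j\Big).$$

### Proof of Lemma 1

Say that two distinct items *conflict* if some test contains both.

Two items $(e,\phi)$ and $(e,\phi')$ on the same edge conflict. To see this, take an endpoint $x$, another edge $e'$ at $x$, and a color $k\notin\{\phi(x),\phi'(x)\}$, and use the test $(x,e',e,k)$. Items $(e,\phi)$ and $(e',\phi')$ on different edges that disagree at a common vertex $x$ also conflict, by the test $(x,e,e',\phi(x))$.

A conflict-free set of items therefore lies on distinct edges and extends to a coloring that is proper on those edges. Thus the conflict graph has independence number at most $(1-\varepsilon)b$.

Let $\bar\rho=b^{-1}\sum_i\rho_i$, and let $\Gamma$ be the sum of $\rho_i\rho_j$ over unordered conflicting pairs. Select each item $i$ independently with probability $\rho_i$. Then $R(\boldsymbol\rho)$ is the probability that a random test contains a selected item.

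For integers $0\le k\le6$, we have $\mathbf 1\{k\ge1\}\le k-\frac13\binom k2$. Also, each conflicting pair lies in the random test with probability at least $1/(24b)$. Hence

$$R(\boldsymbol\rho)\le\bar\rho-\frac{\Gamma}{72b}.$$

By Lemma 6,

$$R(\boldsymbol\rho)^2\le\bar\rho^2\le\frac1b\Big((1-\varepsilon)\sum_i\rho_i^2+2\Gamma\Big).$$

Add $1/144$ times the second inequality to the first. The terms in $\Gamma$ cancel, and the lemma follows. □

### Proof of Lemma 2

Let $A$ be the set of full words with $L_v>\tau$. Let $\rho_v$ be the probability that the growth process started at word $v$ meets $A$. If $v$ is not full, independence gives $\rho_v=R((\rho_{vi})_i)$.

Put $r_v=(\tau-L_v)^+$, where $L_v=0$ at the empty word. Put $\mathcal E_v=0$ for full words, and $\mathcal E_v=b^{-1}\sum_i(X_{vi}^2+\mathcal E_{vi})$ otherwise. With $C=4/\eta=576/\varepsilon$, we claim that

$$\psi(\rho_v)r_v^2\le C\mathcal E_v\quad\text{for every word }v. \tag{5}$$

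We first show that, for $\rho\in[0,1]$ and $r,X\ge0$,

$$\big(\psi(\rho)-\eta\rho^2\big)(r+X)^2\le\psi(\rho)r^2+CX^2. \tag{6}$$

This is clear if $\rho=0$. Otherwise, write $\psi=\psi(\rho)$. The Cauchy–Schwarz inequality gives $(r+X)^2\le(\psi r^2+CX^2)(1/\psi+1/C)$. Moreover,

$$0\le(\psi-\eta\rho^2)\Big(\frac1\psi+\frac1C\Big)\le1-\frac{\eta\rho^2}{\psi}+\frac\psi C\le1,$$

because $\psi^2\le4\rho^2=C\eta\rho^2$. This proves (6).

We prove (5) by downward induction on $|v|$. At a full word, either $\rho_v=0$ or $r_v=0$. At any other word, $r_v\le r_{vi}+X_{vi}$ for every item $i$. Lemma 1, inequality (6), and the induction hypothesis give

$$\psi(\rho_v)r_v^2\le\frac1b\sum_i\big(\psi(\rho_{vi})r_{vi}^2+CX_{vi}^2\big)\le C\mathcal E_v.$$

At the empty word, $\rho_v=\Pr(L_g>\tau)$, $r_v=\tau$, and $\mathcal E_v=\mathcal E(\mathbf X)$. Since $\rho\le\psi(\rho)$, the lemma follows. □

### Proof of Lemma 3

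A given full word belongs to a random group with probability $b^{-H}$. Hence a nonempty set of full words is met with some probability $\theta\ge b^{-H}$. By Hoeffding's inequality, the sampled fraction exceeds $2\theta$ with probability at most $\exp(-2Nb^{-2H})\le\exp(-72(6b)^H)$. A union bound over the $2^{(6b)^H}$ sets proves the first statement.

The growth process draws exactly $(6^H-1)/5$ uniform tests. Listing all its outcomes reproduces its distribution, which proves the second statement.

Finally, $L_g>y$ means that $g$ meets the set of full words with $L_v>y$. By Lemma 2, this holds for at most a fraction $C_\varepsilon\mathcal E(\mathbf X)/y^2$ of a representative list. Integrating over $y\ge\tau$ gives (3). □

### Proof of Proposition 1

For a proper coloring $\chi$, let $I_\chi$ be the set of items that agree with $\chi$. Each test $(x,e,e',k)$ contains exactly one item of $I_\chi$. It is the item on $e$ if $\chi(x)=k$, and the item on $e'$ otherwise.

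Obtain $\chi_1,\dots,\chi_H$ from one proper coloring by independent uniform permutations of the colors. A given item lies in $I_{\chi_j}$ with probability $1/6$. For $v=i_1\cdots i_j$, set $B_v=1$ if $i_k\in I_{\chi_k}$ for all $k\le j$, and $B_v=0$ otherwise. Then $E[B_v]=6^{-j}$.

In any group, start at the empty word. At step $j$, append the item of $I_{\chi_j}$ contained in the test drawn at the current word. This produces the required full word. □

### Proof of Proposition 2

(i) Take $X_v=B_v-6^{-|v|}$, which is feasible in all three models. By Proposition 1, $L_g\ge H-\sum_{j\ge1}6^{-j}=H-1/5$ for every group.

The path in (P3) extends to each end node of the family of $g$. Under any schedule, the extended path has slack at most $H/2$, by (P1). By (2), each of the $MN$ family rooms has overtime at least $H/2-1/5\ge H/4$.

(ii) Use offset 0 in stage one and offset $H/2$ afterward. This schedule is feasible, and all its slacks are nonnegative.

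Take any feasible distribution and replace each $X_v$ by $X_v^+$, which cannot reduce the cost. In each model, $E[X_v^2]\le6^{-|v|}$. For the mean-support model, this holds because a mean-zero variable on $[-\theta,1-\theta]$ has variance at most $\theta(1-\theta)$. Hence

$$E[\mathcal E(\mathbf X)]\le\sum_{j=1}^H(6b)^jb^{-j}6^{-j}=H. \tag{7}$$

Only nodes reachable from an uncertain job can wait. After stage one, the reachable nodes in the family of $g$ are $\sum_{k=1}^q(2^{k-1}+2^k)<3M$ jobs and $M$ end nodes. A path to such a node that uses an uncertain job has slack $H/2$ and passes through room $g$. By (P2), the node waits at most $(L_g-H/2)^+$. By (3) and (7), the expected cost of these nodes, over all families, is at most $2(3+\gamma)C_\varepsilon MN$.

All other reachable nodes lie in primary rooms, so their total weight is at most $(\nu+N)(D+\gamma)$. Each waits at most $\sum_vX_v$, whose expectation is at most $\nu$. By the choice of $q$, their expected cost is at most $M$. □

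### Proof of Theorem 1

Let $\varepsilon$ be as in Lemma 5. The two bounds in Proposition 2 have ratio $\delta_0H$, where $\delta_0>0$ depends only on $\gamma$ and $\varepsilon$. Given the list, Instance A can be built in time polynomial in $N$ and $(6b)^H$.

(i) Given a constant $\beta$, choose a constant $H>\beta/\delta_0$ and use the complete list from Lemma 3. The reduction is deterministic and polynomial. An estimate within $\beta$ distinguishes the two cases of Lemma 5.

(ii) By Assumption 1 and Lemma 5, there is a $\kappa'>0$ such that no bounded-error algorithm distinguishes the two cases in time $2^{O(b^{\kappa'})}$. Choose $H=\lceil b^{\kappa'/2}\rceil$ and use the sampled list.

The instance has size $b^{O(H)}\le2^{O(b^{\kappa'})}$. Also, $n\ge2^H$ and $\log n=O(H\log H)$, so $\log n/\log\log n=O(H)$. For a small enough $\delta$, we therefore have $\delta\log n/\log\log n<\delta_0H$. An estimate within this factor would distinguish the two cases with bounded error in time $2^{O(b^{\kappa'})}$, a contradiction. □

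### Proof of Proposition 3

(i) Give stage-one jobs offset 0 and stage-two jobs offset $\tau\in(0,H]$. This is feasible because $\tau\le\mu$. The end nodes have offset 0. As before, take any feasible distribution and replace each $X_v$ by $X_v^+$.

Each of the $(\nu+N)D_1$ stage-one jobs waits at most $\sum_vX_v$, whose expectation is at most $\nu/\sqrt M$. Their total expected cost is therefore at most 1.

Let $r$ be a word or a listed group. By (P1) and (P2), each stage-two job of room $r$ waits at most $(L_r-\tau)^+$, and the overtime of the room is at most $\tau+(L_r-\tau)^+$. Since $\nu\le N$,

$$E[f]\le1+2\gamma N\tau+(1+\gamma)M\sum_rE[(L_r-\tau)^+]. \tag{8}$$

We use $(L-\tau)^+\le L^2/(4\tau)$. For a word $v$, Minkowski's inequality gives $E[L_v^2]\le M^{-1}(\sum_{j\ge1}6^{-j/2})^2\le1/M$. For a group $g$, we have $L_g^2\le H\sum_{v\in g}X_v^2$, summed over nonempty words, so $E[L_g^2]\le H^2/M$. With $\tau=H$, the right side of (8) is $O(NH)$.

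If $G$ is $\varepsilon$-far and the list is representative, we bound the group terms by (3) instead. As in (7), $E[\mathcal E(\mathbf X)]\le H/M$. The right side of (8) is then at most

$$1+2\gamma N\tau+(1+\gamma)N\,\frac{1/4+C_\varepsilon H}{\tau}.$$

With $\tau=\sqrt H$, this is $O(N\sqrt H)$.

(ii) In a padded room, consider the path from a stage-two job with offset above $H^{3/4}$ to the end node. It uses only deterministic jobs and has slack below $-H^{3/4}$. The overtime of the room therefore always exceeds $H^{3/4}$.

(iii) Let $h=3H^{-1/4}$ and $\omega=1/(Mh^2)=\sqrt H/(9M)\le1$. Let $J$ be a Bernoulli variable with parameter $\omega$, independent of the variables in Proposition 1. Set

$$X_v=h\big(JB_v-\omega6^{-|v|}\big).$$

This variable has mean zero and variance at most $h^2\omega6^{-|v|}=\sigma_v^2$.

When $J=1$, every group has $L_g\ge h(H-1/5)\ge2H^{3/4}$. By (P1) and (P3), each of the $M$ stage-two jobs in an unpadded group room then waits at least $H^{3/4}$. Hence

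$$Z(\mathbf a)\ge\omega\cdot\frac N2\cdot MH^{3/4}=\frac{NH^{5/4}}{18}.\qquad\square$$

### Proof of Theorem 2

Suppose that $Z(\mathbf a)\le\beta Z^*$ for Instance B, where $\beta<\min\{\gamma/2,1/18\}H^{1/4}/C'$.

If $G$ is $\varepsilon$-far and the list is representative, Proposition 3(i) and (ii) show that $\mathbf a$ pads fewer than half of the group rooms. If $G$ is 3-colorable, parts (i) and (iii) show that it pads at least half. Counting padded rooms thus distinguishes the two cases.

Instance B also has size polynomial in $N$ and $(6b)^H$. The two choices of $H$ and of the list in the proof of Theorem 1 now give the two statements. □

### Proof of Proposition 4

Given a feasible distribution, let $P_t$ attain the maximum in (2), with a fixed rule for ties. Let $\mathbf x$ record the arc probabilities of these paths. Then $f=\sum_vX_vY_v-z(\mathbf P)$, and

$$E[z(\mathbf P)]=z(\mathbf x),\qquad E[Y_v]=\bar y_v,\qquad E[Y_v^2]\le Q_v.$$

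Since $E[X_v]=0$, the Cauchy–Schwarz inequality gives $E[X_vY_v]\le\sigma_v(Q_v-\bar y_v^2)^{1/2}$. Thus $Z\le V$.

If no node has two predecessors, the paths in each $\mathcal P_t$ are nested. Given $\mathbf x\in\mathcal X$, draw one uniform $U\in(0,1)$, and let $P_t$ use exactly the jobs with $x_v^t\ge U$. These paths have arc probabilities $\mathbf x$, and $E[Y_v^2]=Q_v$. Take $X_v=\sigma_v(Y_v-\bar y_v)/(Q_v-\bar y_v^2)^{1/2}$, or $X_v=0$ if the denominator vanishes. By (2), the expected cost is at least the objective of (4) at $\mathbf x$. Thus $Z\ge V$.

For the last statement, replace each square root in (4) by a variable $\zeta_v$, subject to

$$\zeta_v^2+\bar y_v^2\le\sum_{t,t'}c_tc_{t'}\xi_v^{tt'},\qquad 0\le\xi_v^{tt'}\le x_v^t,\qquad \xi_v^{tt'}\le x_v^{t'}.$$

These second-order cone and linear constraints define a compact convex set. The objective is affine in $\mathbf a$ and linear in the remaining variables, so we may exchange the minimum and the maximum. Dualizing the linear program over $\mathcal S$ gives a single SOCP of the stated size. □

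### Proof of Lemma 4

For a job $v$ and a node $t$, let $d(v,t)$ be the least slack of a nontrivial path from $v$ to $t$, or $\infty$ if there is none. Write $w(P)=\sum_{u\in P}w_u$ and $c(S)=\sum_{t\in S}c_t$. For $k>0$, define

$$\Pi_v(k)=\max_{P\in\mathcal P_v}\big[k\,(w(P)+w_v)-z(P)\big].$$

*Step 1: Labels.* We give each node a label $\lambda_t\ge0$ and a path. In each round, choose a job $v$ and a nonempty set $S$ of unlabeled nodes that maximize

$$\theta=\Pi_v(c(S))-\max_{t\in S}d(v,t).$$

If $\theta>0$, give each $t\in S$ the label $\theta$. Its path is a common maximizer $P$ in $\Pi_v(c(S))$, followed by a least-slack path from $v$ to $t$. If $\theta\le0$, give all remaining nodes label 0 and the trivial path, and stop.

A round with $\theta>0$ adds load $c(S)$ to $v$ and to each job used by $P$. The square of a sum of nonnegative loads is at least the sum of their squares. Each such round therefore contributes at least $c(S)\theta$ to the objective defining $\Phi$, and so

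$$\sum_tc_t\lambda_t\le\Phi(\mathbf w). \tag{9}$$

*Step 2: A bound at each job.* Let $r_t(v)=\max\{d(v,t),\lambda_t\}$. When this is finite, let $S=\{t':r_{t'}(v)\le r_t(v)\}$ and $k_t(v)=c(S)$.

Consider the first round in which some $t'\in S$ receives a label. The pair $(v,S)$ is a candidate in that round. Hence $\Pi_v(k_t(v))-r_t(v)\le\lambda_{t'}\le r_t(v)$, and so

$$\Pi_v(k_t(v))\le2r_t(v). \tag{10}$$

*Step 3: A bound along each path.* Fix $P\in\mathcal P_t$. For $u\in P$, the number $k_t(u)$ lies between $\min\{1,\gamma\}$ and $n+\gamma m$. Partition the jobs used by $P$ into at most $K$ classes, within each of which these numbers differ by at most a factor 2.

Let $v$ be the last job of a class along $P$. Split $P$ at $v$ into an initial part $P'$ and a final part $P''$. Then $r_t(v)\le z(P'')+\lambda_t$. By (10) and the nonnegativity of slacks,

$$\sum_{u\text{ in the class}}w_uk_t(u)\le2k_t(v)\big(w(P')+w_v\big)\le2\big(z(P')+2r_t(v)\big)\le4\big(z(P)+\lambda_t\big).$$

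Summing over the classes gives

$$\sum_{u\in P}w_uk_t(u)\le4K\big(z(P)+\lambda_t\big). \tag{11}$$

*Step 4: Averaging.* By symmetry, $Q_v$ is at most twice the sum of its terms with $r_{t'}(v)\le r_t(v)$. In those terms, bound the minimum by $x_v^t$. This gives

$$Q_v(\mathbf x)\le2\sum_{t:\,x_v^t>0}c_tx_v^tk_t(v).$$

Multiply by $w_v$ and sum over $v$. For each $t$, average (11) over a random path with arc probabilities $\mathbf x^t$. We obtain

$$\sum_vw_vQ_v(\mathbf x)\le8K\Big(z(\mathbf x)+\sum_tc_t\lambda_t\Big),$$

and (9) completes the proof. □

### Proof of Theorem 3

By Proposition 4, only the upper bound on $V$ remains. Let $Z^+(\mathbf a)$ be the supremum of the expected cost over random $\mathbf X\ge0$ with $E[X_v^2]\le\sigma_v^2$, with no constraint on the means.

Multiplying such a vector by one independent random sign gives mean zero and variances at most $\sigma_v^2$. Since $f\ge0$, it follows that $Z^+\le2Z$. It therefore suffices to show that $V\le8KZ^+$. We prove this for every real vector $\mathbf a$, whether or not it lies in $\mathcal S$.

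*Nonnegative slacks.* Given a random path system, set $X_v=\sigma_vY_v/(E[Y_v^2])^{1/2}$, or $X_v=0$ if the denominator vanishes. By (2),

$$Z^+\ge\sum_v\sigma_v\sqrt{E[Y_v^2]}-E[z(\mathbf P)]=\inf_{\mathbf w>0}\Big\{\sum_v\frac{\sigma_v^2}{4w_v}+E\Big[\sum_vw_vY_v^2-z(\mathbf P)\Big]\Big\}.$$

The expression in braces is convex in $\mathbf w$. It is linear in the distribution of $\mathbf P$, which ranges over a compact simplex. By the minimax theorem,

$$Z^+\ge\inf_{\mathbf w>0}\Big\{\sum_v\frac{\sigma_v^2}{4w_v}+\Phi(\mathbf w)\Big\}. \tag{12}$$

For any $\mathbf w>0$, the arithmetic–geometric mean inequality gives

$$\sigma_v\sqrt{Q_v}\le8K\frac{\sigma_v^2}{4w_v}+\frac{w_vQ_v}{8K}.$$

With Lemma 4, this yields $V\le8K\sum_v\sigma_v^2/(4w_v)+\Phi(\mathbf w)$. Since $\Phi\ge0$, inequality (12) gives $V\le8KZ^+$.

*General slacks.* Let $\mathbf W^0$ be the waiting times at $\mathbf X=0$, let $f_0=\sum_tc_tW_t^0$, and put $\mathbf a'=\mathbf a+\mathbf W^0$. By (1), the new slacks $z'_{uv}=z_{uv}+W_v^0-W_u^0$ are nonnegative. For a path $P$ from $s$ to $t$,

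$$W_s^0-z(P)=W_t^0-z'(P). \tag{13}$$

As $W_s^0\ge0$, this implies $V(\mathbf a)\le f_0+V(\mathbf a')$.

Now let $\mathbf X\ge0$, and prefix $P$ with a path attaining $W_s^0$. By (2) and (13), the waiting time of $t$ under $\mathbf a$ is at least $W_t^0+X(P)-z'(P)$. Hence $Z^+(\mathbf a)\ge f_0+Z^+(\mathbf a')$. The previous case gives

$$V(\mathbf a)\le f_0+8KZ^+(\mathbf a')\le8KZ^+(\mathbf a).\qquad\square$$

### Proof of Theorem 4

The complete graph on six vertices is 5-regular and $1/5$-far. Build Instance A from it, using a representative list with $N=90^{3H}$, which exists by Lemma 3. Then $\log n=\Theta(H)$, and Proposition 2(ii) gives $Z^*=O(MN)$.

Fix any schedule. For each end node in the family of a group $g$, choose a uniformly random full word of $g$, and extend the path in (P3) to that end node. Give all other nodes the trivial path. This defines $\mathbf x\in\mathcal X$, and (P1) gives $z(\mathbf x)\le\gamma MNH/2$.

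Each of these random paths uses uncertain job $v$ with probability $6^{-|v|}$ if $v\in g$, and never otherwise. If $N_v$ listed groups contain $v$, it follows that

$$Q_v-\bar y_v^2=(\gamma MN_v)^2\,6^{-|v|}(1-6^{-|v|})=(\gamma MN_v\sigma_v)^2.$$

Since $\sum_{|v|=j}N_v=6^jN$, we obtain

$$V(\mathbf a)\ge\gamma MN\Big(\sum_{j=1}^H(1-6^{-j})-\frac H2\Big)\ge\frac{\gamma MNH}{4}.$$

Thus $V^*/Z^*=\Omega(H)=\Omega(\log n)$. □

## References

Bertsimas D, Natarajan K, Teo CP (2004) Probabilistic combinatorial optimization: Moments, semidefinite programming, and asymptotic bounds. *SIAM J. Optim.* 15(1):185–209.

Chen L, Ma W, Natarajan K, Simchi-Levi D, Yan Z (2022) Distributionally robust linear and discrete optimization with marginals. *Oper. Res.* 70(3):1822–1834.

Feige U, Halldórsson MM, Kortsarz G, Srinivasan A (2002) Approximating the domatic number. *SIAM J. Comput.* 32(1):172–195.

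Grandoni F, Laekhanukit B, Li S (2019) $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: A tight quasi-polynomial-time algorithm. *Proc. 51st ACM Sympos. Theory Comput.* arXiv:1811.03020.

Halperin E, Krauthgamer R (2003) Polylogarithmic inapproximability. *Proc. 35th ACM Sympos. Theory Comput.*, 585–594.

Halperin E, Kortsarz G, Krauthgamer R, Srinivasan A, Wang N (2007) Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM J. Comput.* 36(5):1494–1511.

Jain K, Mahdian M, Markakis E, Saberi A, Vazirani VV (2003) Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *J. ACM* 50(6):795–824.

Kong Q, Lee CY, Teo CP, Zheng Z (2013) Scheduling arrivals to a stochastic service delivery system using copositive cones. *Oper. Res.* 61(3):711–726.

Lyons R (1992) Random walks, capacity and percolation on trees. *Ann. Probab.* 20(4):2043–2088.

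Mak HY, Rong Y, Zhang J (2015) Appointment scheduling with limited distributional information. *Management Sci.* 61(2):316–334.

Meilijson I, Nádas A (1979) Convex majorization with an application to the length of critical paths. *J. Appl. Probab.* 16(3):671–677.

Motzkin TS, Straus EG (1965) Maxima for graphs and a new proof of a theorem of Turán. *Canadian J. Math.* 17:533–540.

Natarajan K, Song M, Teo CP (2009) Persistency model and its applications in choice modeling. *Management Sci.* 55(3):453–469.

Padmanabhan D, Natarajan K, Murthy K (2021) Exploiting partial correlations in distributionally robust optimization. *Math. Programming* 186:209–255.

van Eekelen WJEC, den Hertog D, van Leeuwaarden JSH (2025) Distributionally robust appointment scheduling that can deal with independent service times. *Production Oper. Management* 34(6):1458–1476.
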